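# One Layer and One Token: The Cost of Prompt Programming in Fixed-Weight Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the depth and width that a frozen attention-only Transformer needs to emulate every $L$-layer, $H$-head attention network from its prompt, when its size may not grow with the precision. The depth is exactly $L+1$: no module with $L$ layers suffices, whatever its width, head count, prompt length and weights. The width depends on whether the prompt may add a token. With one spare token, $L+1$ layers of polynomial width emulate every target with zero error. With none, the least width at depth $L+s$ is $H^{\lceil L/s\rceil}$ up to polynomial factors. One token therefore replaces either exponential width or $\Theta(L/\log L)$ layers. The proof also gives an unconditional, nearly tight lower bound for the fixed universal transformers of Liu, Andoni and Hsu. The key idea is that a softmax with $n$ entries cannot both reproduce an attention pattern on $n$ tokens and rescale it by a number from the prompt, while a softmax with $n+1$ entries can.

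**Keywords:** In-Context Learning, Algorithm Emulation, Universal Transformers, Depth–Width Tradeoff, Lower Bounds

## 1 Introduction

We show that a frozen attention module needs exactly one more layer than the networks it emulates. To reach this depth with polynomial width, it needs exactly one more token. These results answer three questions about Transformers that read their program from the prompt. Is an interpreter necessarily deeper than the program it runs? Is the overhead paid once, or at every layer? Does it matter whether the prompt occupies extra rows or extra tokens?

Two earlier constructions frame these questions. Hu, Liu, Zhang and Liu (2025) introduce *prompt-programmable* emulation and emulate one attention head with two frozen layers. Their Theorem 4.1 keeps the sequence length fixed, their Theorem 4.2 adds tokens, and both grow in size with the precision. Repeating the construction spends $2L$ layers on an $L$-layer target.

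Liu, Andoni and Hsu (2026) instead let the input embedding depend on the target. They keep the depth at $L$ and use width $O(H^Ld)$. They prove a lower bound of $H^{L/2}$ for emulators that work by matching the target's attention matrices.

We find the tradeoff between these two constructions, with no assumption on how the emulator works. The size of the module is fixed first. Its weights and prompts may then depend on the precision and may be arbitrarily large.

| Layers | No spare token | One spare token |
|---|---|---|
| at most $L$ | impossible | impossible, even with more tokens |
| $L+s$, for $1\le s\le L$ | width $H^{\lceil L/s\rceil}$, up to polynomial factors | polynomial width and zero error at $s=1$ |

**Contributions.**

- **Prompt Programming Costs One Layer.** For every $L$, the least depth of a universal module is $L+1$ (Theorems 3.1 and 3.2). Without the extra layer, even a finite library needs a number of heads linear in its size.
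- **A Tight Depth–Width Tradeoff.** Without spare tokens, we determine the least width at every depth from $L+1$ to $2L$, up to polynomial factors (Theorem 4.1). This separates the two prompt formats exponentially.
- **An Unconditional Bound for Universal Transformers.** For targets of dimension at least two, we remove the attention-matching hypothesis of Liu, Andoni and Hsu and raise $H^{L/2}$ to $H^{L-1}/3$ (Corollary 4.1.2).

**Organization.** Section 2 fixes the model. Section 3 treats depth and Section 4 treats width. Section 5 outlines the arguments, and Appendix B contains the full proofs.

**Related Work.** Appendix A compares our results with earlier work and credits the tools we borrow.

**Notations.** Tokens are columns, and $\mathrm{Softmax}$ acts on each column. We write $[n]=\{1,\dots,n\}$, $e_j$ for a standard basis vector and $\mathbf 1$ for the all-ones vector. The norm $\|\cdot\|_\infty$ is the largest absolute entry. Throughout, $d\ge2$ and $n\ge3$.

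## 2 Preliminaries: Attention, Prompts and Universal Shapes

**Softmax Attention.** We merge the key and query matrices of a head into $A=W_K^\top W_Q$.

**Definition 2.1 (Target Network).** Let $\Theta=(A_{l,h},V_{l,h})_{l\in[L],h\in[H]}$ be $d\times d$ matrices with entries in $[-1,1]$. For $X\in\mathbb R^{d\times n}$, set $X_0=X$ and
$$S_{l,h}=\mathrm{Softmax}(X_{l-1}^\top A_{l,h}X_{l-1}),\qquad X_l=\sum_{h=1}^H V_{l,h}X_{l-1}S_{l,h}.$$
The target is $T_\Theta(X)=X_L$. We call the inputs of a softmax *scores* and its outputs *probabilities*.

**Prompts.** A prompt may occupy extra rows, extra columns, or both.

**Definition 2.2 (Frozen Module).** A module of *shape* $(L',D,H',N)$, with $D\ge d$ and $N\ge n$, has $L'$ layers of the above form with $H'$ heads each. It has unrestricted real weights $\theta$ and states $Z_0,\dots,Z_{L'}\in\mathbb R^{D\times N}$. The upper-left $d\times n$ block of $Z_0$ is $X$, and all its other entries form the *prompt* $P$. The output $M_\theta(X,P)$ is the upper-left block of $Z_{L'}$. The module has *width* $D$ and $N-n$ *spare tokens*.

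**Definition 2.3 (Universal Shape).** A shape is *universal for* a family of targets if, for every $\epsilon>0$, there are weights $\theta$ such that each $\Theta$ in the family has a prompt $P$ with
$$\|M_\theta(X,P)-T_\Theta(X)\|_\infty\le\epsilon\qquad\text{for all }X\in[-1,1]^{d\times n}.$$
It is *universal* if this holds for the family of all targets.

This is the prompt-programmable mode of Hu, Liu, Zhang and Liu, with size independent of $\epsilon$. A depth lower bound needs some restriction on size, because shallow attention of unbounded size is a universal approximator (Hu, Liu, Chen, Wu and Liu, 2025).

## 3 Depth of Prompt-Programmable Emulation

We first show that the extra layer is paid only once.

**Theorem 3.1 (Emulation with One Extra Layer and One Spare Token).** There is a module with $L+1$ layers, $n+1$ tokens, width $O(LH^2n^3d^2)$ and $O(H^2n^3d^2)$ heads per layer such that every target $\Theta$ has a prompt $P$ with
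$$M_\theta(X,P)=T_\Theta(X)\qquad\text{for all }X\in\mathbb R^{d\times n}.$$

*Proof.* Section 5.1 gives an outline and Appendix B.1 the details. ∎

No other resource replaces that layer.

**Theorem 3.2 (The Extra Layer Is Necessary).** Every universal shape has at least $L+1$ layers.

*Proof.* Section 5.2 gives an outline and Appendix B.2 the details. ∎

Each target has an $L$-layer task-specific implementation, namely itself. Hence the two modes of emulation differ by exactly one layer at every depth. The difference already appears for finite libraries, the setting of Corollary 4.2.1 of Hu, Liu, Zhang and Liu.

**Corollary 3.2.1 (Finite Libraries).** Take $R$ targets whose weights are jointly algebraically independent over $\mathbb Q$, as holds almost surely for uniformly random weights. A shape with at most $L$ layers that is universal for them has at least $R/2$ heads.

*Proof.* Appendix B.2 proves this together with Theorem 3.2. ∎

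With $L+1$ layers, the size does not depend on $R$ at all.

## 4 Width of Emulation without Spare Tokens

We now place the whole prompt along the embedding dimension, so that $N=n$.

**Theorem 4.1 (Depth–Width Tradeoff).** Let $H\ge2$, $1\le s\le L$ and $r=\lceil L/s\rceil$. Let $D^\star$ be the least width of a universal shape with $L+s$ layers, no spare token and any number of heads. Then
$$\frac{H^{r-1}}{n}\;\le\; D^\star\;\le\; n+8sd^2H^{r}.$$

*Proof.* Section 5.2 gives an outline and Appendix B.3 the details. ∎

Solving for $s$ gives the value of one token in layers.

**Corollary 4.1.1 (Polynomial Width).** Fix $H\ge2$, $d$ and $n$. Without spare tokens, $\Theta(L/\log L)$ extra layers are necessary and sufficient for width polynomial in $L$.

The lower bound also holds when the program is a linear embedding.

**Corollary 4.1.2 (Fixed Universal Transformers).** Consider a frozen $L$-layer attention network of width $D$ with a linear readout. Suppose that for each target there is $E\in\mathbb R^{D\times d}$ such that the network maps $EX$ to $T_\Theta(X)$ for all three-token inputs $X$. Then $D\ge H^{L-1}/3$.

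*Proof.* The argument is in Appendix B.4. ∎

For $H\ge2$, this matches the construction of Liu, Andoni and Hsu within a factor $O(Hd)$.

**Remark 4.1 (Richer Modules).** The lower bounds in Theorems 3.2 and 4.1 use two properties of layer $\tau$.

- **(M1)** Each score is a polynomial of degree at most two in the entries of $Z_{\tau-1}$, with coefficients in $\mathbb Q[\theta]$.
- **(M2)** Each entry of $Z_\tau$ is a $\mathbb Q[\theta]$-linear combination of products $pz$. Here $p$ is $1$ or a probability of layer $\tau$, and $z$ is $1$ or an entry of $Z_{\tau-1}$.

Theorem 4.1 also uses that each state has $nD$ entries and each softmax has at most $n$ entries. Both bounds therefore allow skip connections, biases, and frozen linear maps that mix the tokens.

## 5 Proof Sketches

### 5.1 Proof Sketch for Theorem 3.1

**Step 1: Reduce to Triple Products.** The keys and queries of the next target layer are sums of products of three factors: a probability, a data entry and a number determined by $\Theta$. To keep pace with the target, the module must form such products in one layer.

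**Step 2: Split One Probability.** Let the spare token repeat the key of token $j$. Add $\log\gamma$ to the score of token $j$ and $\log(1-\gamma)$ to that of the spare token, with $\gamma$ supplied by the prompt. The normalizer does not change, so the probability of token $j$ is multiplied by exactly $\gamma$.

### 5.2 Proof Sketch for Theorems 3.2 and 4.1

**Step 1: Make the Error Infinitesimal.** We replace a sequence of increasingly accurate modules by one module whose weights are formal series. Its output has the target as its constant term.

**Step 2: Assign Arrival Times.** By Ax's theorem, the module cannot produce a generic target without producing exponentials of the target's scores. Let $\tau_l$ be the first module layer at which one from target layer $l$ appears. Then $\tau_1<\dots<\tau_L$. The prompt cannot change the quadratic part of a first-layer score, so $\tau_1\ge2$. This proves Theorem 3.2.

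**Step 3: Remove the Prompt from a Run.** At depth $L+s$, some $r$ arrival times are consecutive. For the layers of this run, we form a signed sum of hard-attention limits. It vanishes unless a softmax uses $n$ distinct exponentials. A softmax with only $n$ entries then has no ties, so its limits are $0$ or $1$. Along the run, the prompt therefore acts only through integers and through the state at the start.

**Step 4: Count Paths.** The same signed sums extract $H^{2(r-1)}$ independent quantities from a target score. Each is, up to an infinitesimal, a quadratic polynomial in one state with $nD$ entries. Hence $nD\ge H^{r-1}$.

## 6 Discussion and Conclusion

We determined the least depth of a prompt-programmable attention module, and its least width without spare tokens up to polynomial factors.

**Mechanism.** The extra layer multiplies the first score matrices into the data. The spare token lets every later multiplication share a layer with the attention it accompanies. Without that token, the module must precompute matrix products along all paths of heads, or pause to load new ones.

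**Implications.** The two-layer design of Hu, Liu, Zhang and Liu has the optimal depth for one head, but its factor of two does not persist for deep targets. Their two prompt formats serve equally well for one head and differ exponentially for deep targets.

**Limitations.** Our lower bounds show that the size must diverge as $\epsilon\to0$, but they give no rate. They do not exclude small modules at a fixed precision. Our constructions fix the context length, and their prompts are computed from the target weights rather than listing them verbatim.

## Appendix A: Related Work

### A.1 Core Related Work

**Emulation by Frozen Transformers.** The problem and the two prompt formats come from Hu, Liu, Zhang and Liu (2025). The upper bound in Theorem 4.1 applies the path-indexed construction of Liu, Andoni and Hsu (2026) block by block. Counting paths for a lower bound is also their idea. Their bound supplies the attention matrices as free inputs, whereas we derive the path structure from the input–output map alone. Giannou et al. (2023) and Dutta et al. (2025) build programmable Transformers that use feed-forward layers.

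**Lower Bounds.** Wang et al. (2023), Petrov et al. (2024) and Meyer et al. (2025) limit what a prompt changes within a layer and how much it memorizes. Chen, Peng and Wu (2024) separate depths for causal Transformers of finite precision. Dooley et al. (2026) bound the VC dimension of deep real-valued Transformers. These results do not determine the depth overhead of freezing a deep network.

### A.2 Broader Discussion

**Borrowed Tools.** Fixed-size networks do not form a closed set of functions (Petersen et al., 2021), so exact lower bounds do not automatically extend to limits. Replacing limits by formal series is standard in border complexity. We use transseries for this purpose, together with Ax's theorem. Reading the layers of a network from its function goes back to Fefferman (1994). Our signed sum of constant terms is a form of iterated residue in the sense of Parshin. Multiplication by finite differences is standard (Lin et al., 2017).

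## Appendix B: Proofs of Main Text

We begin with two published facts and six lemmas. Only the lower bounds use them.

**Fact B.1 (Transseries; van den Dries, Macintyre and Marker, 1997, 2001).** There is an ordered exponential field $\mathbb T\supset\mathbb R$ with the following properties.

1. A first-order sentence in $+,\cdot,<,\exp$ with real parameters holds in $\mathbb T$ if and only if it holds in $\mathbb R$.
2. $\mathbb T$ is a subfield of the Hahn field $\mathbb R((\mathfrak M))$. This consists of the formal sums $\sum c_{\mathfrak m}\mathfrak m$ with real coefficients and reverse well-ordered support in an ordered group $\mathfrak M$ of *monomials*. Every element of $\mathbb T$ has countable support (see also Aschenbrenner and van den Dries, 2023).
3. Split $f\in\mathbb T$ as $f^\uparrow+\mathrm{ct}(f)+f^\downarrow$ according to whether $\mathfrak m>1$, $\mathfrak m=1$ or $\mathfrak m<1$. All three parts lie in $\mathbb T$. Moreover, $\mathfrak M=\{e^{f^\uparrow}:f\in\mathbb T\}$ and $e^{f^\downarrow}=\sum_j(f^\downarrow)^j/j!$.

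We call $f$ *bounded* if $f^\uparrow=0$, and write $f=o(1)$ if $f=f^\downarrow$. In a product of series, or a power series evaluated at an $o(1)$ element, each coefficient is a finite sum.

**Fact B.2 (Ax, 1971, Theorem 3).** Let a field of characteristic zero carry derivations $\partial_j$ with common constant field $k$. Let $f_1,\dots,f_m$ be $\mathbb Q$-linearly independent modulo $k$, and let $u_i\neq0$ satisfy $\partial_ju_i=u_i\partial_jf_i$. Then $k(f_1,\dots,f_m,u_1,\dots,u_m)$ has transcendence degree at least $m+\operatorname{rank}(\partial_jf_i)$ over $k$.

**Setup.** Suppose a shape is universal, either for all targets or for a finite family. This is a first-order sentence, so it holds in $\mathbb T$. Apply it with a positive $\epsilon=o(1)$ to obtain weights $\theta$ in $\mathbb T$. Let $k_0\subset\mathbb R$ be the countable field generated by the coefficients of these series.

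Fix a real target $\Theta$ in the family whose entries are algebraically independent over $\mathbb Q$. It has a prompt $P$ over $\mathbb T$ with
$$M_\theta(X,P)=T_\Theta(X)+o(1)\qquad\text{for all real }X\in[-1,1]^{d\times n}.\tag{B.1}$$

A *scale* is a divisible group $\mathfrak N$ of positive real multiples of monomials with $\mathfrak N\cap\mathbb R=\{1\}$. For a field $K\subset\mathbb R$, let $K((\mathfrak N))$ consist of the Hahn series $\sum_{\mathfrak n\in\mathfrak N}c_{\mathfrak n}\mathfrak n$ with $c_{\mathfrak n}\in K$. The coefficients $c_{\mathfrak n}$ are unique. This set is a field, meets $\mathbb R$ in $K$, and is closed under $f\mapsto f^\downarrow$ and $f\mapsto e^{f^\downarrow}$.

Choose a countable field $k\subset\mathbb R$ closed under $\exp$ and a countable scale $\mathfrak N_0\subset\mathfrak M$ such that
$$F_{-1}:=k((\mathfrak N_0))\quad\text{contains }\Theta,\ \theta,\ P\text{ and }\log\mathfrak N_0.$$
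They exist because supports are countable: adjoin the required coefficients, monomials, roots and exponentials in countably many rounds. Note that $k_0\subset k$.

There are countably many expressions in the entries of $X$ built from constants in $k$, field operations and $\exp$. Each is analytic on its open domain. Outside a null set of points, every expression that vanishes at the point also vanishes near it. Fix such an $X\in(-1,1)^{d\times n}$.

Let $\mathcal E\subset\mathbb R$ be the field of values of these expressions at $X$. By the choice of $X$, it is isomorphic to a field of analytic germs, so it carries the derivations $\partial/\partial X_{ij}$. Their constant field is $k$, since a constant germ can be evaluated at a nearby rational point.

Below, *subspace* means $\mathbb Q$-subspace. For a subspace $U$ with $k\subset U\subset\mathcal E$, put
$$\mathcal E(U):=k(X)(e^f:f\in U).$$

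**Lemma B.1 (Independence).** The entries of $X$ are algebraically independent over $k$. If $f_1,\dots,f_m\in\mathcal E$ are linearly independent modulo $U$, then $e^{f_1},\dots,e^{f_m}$ are algebraically independent over $\mathcal E(U)$.

*Proof.* A relation involves finitely many elements of $U$. Adding a basis of their span modulo $k$ to the list reduces the claim to $U=k$.

Take a finite set $\Phi\subset\mathcal E$ that contains the $f_i$ and the entries of $X$, with $\Phi\subset k(X)(e^\phi:\phi\in\Phi)$. The values of all subexpressions form such a set. Extend the $f_i$ within $\Phi$ to a basis $f_1,\dots,f_{m'}$ of its span modulo $k$. The Jacobian of this basis has rank $nd$, and each $f_i$ is algebraic over $k(X,e^{f_1},\dots,e^{f_{m'}})$. By Fact B.2, that field has transcendence degree at least $m'+nd$. Its $m'+nd$ generators are therefore independent. ∎

**Lemma B.2 (Expansion of the Module).** There are subspaces $k=U_0\subset\dots\subset U_{L'}\subset\mathcal E$ and scales $\mathfrak N_0\subset\dots\subset\mathfrak N_{L'}$ such that $F_\tau:=\mathcal E(U_\tau)((\mathfrak N_\tau))$ contains the entries of $Z_\tau$. Moreover, for $\tau\ge1$:

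1. $U_\tau\subset\mathcal E(U_{\tau-1})$.
2. Each $f\in U_\tau$ equals $w+q-q^\downarrow$, where $w\in F_{\tau-2}$ and $q$ is a rational combination of scores of layer $\tau$.
3. Each score $q$ of layer $\tau$ satisfies $e^q=e^f\,\mathfrak n\,e^{q^\downarrow}$, with $f\in U_\tau$, $\mathfrak n\in\mathfrak N_\tau$ and $e^{q^\downarrow}\in F_{\tau-1}$.

*Proof.* The entries of $Z_0$ lie in $F_0$. Put $Y_0=k+\log\mathfrak N_0\subset F_{-1}$. Given stage $\tau-1$, let $Y_\tau$ be spanned by $Y_{\tau-1}$ and the elements $q-q^\downarrow$, for $q$ a score of layer $\tau$. By (M1), $Y_\tau\subset F_{\tau-1}$.

Set $U_\tau=Y_\tau\cap\mathbb R$. This gives (1) and (2). Choose a complement of $U_\tau$ in $Y_\tau$ that contains $\log\mathfrak N_{\tau-1}$, and let $\mathfrak N_\tau$ be its image under $\exp$. Every $w\in Y_\tau$ has $w^\downarrow=0$, so $\mathfrak N_\tau$ is a scale. Decomposing $q-q^\downarrow$ in $U_\tau\oplus\log\mathfrak N_\tau$ gives (3). Hence the probabilities of layer $\tau$ lie in $F_\tau$. By (M2), so do the entries of $Z_\tau$. ∎

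We turn to the target. For a softmax column with scores $q_1,\dots,q_n$, the *gaps* are $q_j-q_2$ for $j\ne2$. The *free probabilities* are those with index $j\neq2$. They generate the same field as the exponentials of the gaps.

Let $G_l$ be the span of all gaps of target layer $l$, and let $G_{<l}=k+G_1+\dots+G_{l-1}$. The entries of $X_{l-1}$ lie in $\mathcal E(G_{<l})$, so
$$G_{<l+1}\subset\mathcal E(G_{<l}).\tag{B.2}$$
With $x_j$ the columns of $X_{l-1}$, a nontrivial combination of the gaps has the form
$$g=\sum_{h,j,i}(C_h)_{ji}\,x_j^\top A_{l,h}x_i.\tag{B.3}$$
The $C_h$ are rational matrices with zero column sums, not all zero. So some $C_h$ has a nonzero entry $(a,b)$ with $a\ne b$. Fix such a pair and put
$$B(g)=\sum_h\big((C_h)_{ab}A_{l,h}+(C_h)_{ba}A_{l,h}^\top\big).\tag{B.4}$$
Its entry $B(g)_{12}$ is a nonzero rational linear form in $\Theta$. It is the coefficient of $(x_a)_1(x_b)_2$ in (B.3).

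**Lemma B.3 (Each Target Layer Is New).** For every $l\in[L]$:

1. The gaps of layer $l$ are linearly independent modulo $G_{<l}$.
2. Let $U\supset G_{<l}$ satisfy $U\cap G_l=0$. Then $\mathcal E(U)$ does not contain $(X_l)_{11}-(X_l)_{12}$. If $l<L$, it contains no nontrivial combination of the gaps of layer $l+1$.

*Proof.* For $l=1$, (B.3) is a nonconstant polynomial in $X$, which gives (1).

Assume (1) up to layer $l$. By Lemma B.1, the entries of $\Theta$ and $X$ and the free probabilities of layers $1,\dots,l$ are algebraically independent over $\mathbb Q$. Each element $g$ named in (2) is a polynomial in them. In these layers, substitute $I$ for every attention matrix, $I$ for the first value matrix and $0$ for the other value matrices. We call this the *identity substitution*. It turns $X_l$ into $X$ and leaves a nonzero polynomial. Thus $g\ne0$.

Now view $g$ as a polynomial in the free probabilities of layer $l$, with coefficients in $\mathcal E(G_{<l})$. Uniform probabilities make all columns of $X_l$ equal, so the polynomial vanishes there. It is therefore nonconstant. Its variables are algebraically independent over $\mathcal E(U)$ by Lemma B.1, so $g\notin\mathcal E(U)$. This proves (2). Taking $U=G_{<l}$ and using (B.2) gives (1) for $l+1$. ∎

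**Definition B.1 (Arrival Time).** Let $\tau_l$ be the least $\tau\le L'$ with $G_l\cap(U_\tau+G_{<l})\ne0$.

**Lemma B.4 (Layers Arrive in Order).** All arrival times exist, and $1\le\tau_1<\dots<\tau_L\le L'$.

*Proof.* By (B.1), the entries of $X_L$ are constant terms of elements of $F_{L'}$. They lie in $\mathcal E(U_{L'})$. By Lemma B.3(2), $U_{L'}+G_{<L}$ meets $G_L$ nontrivially, so $\tau_L$ exists. No arrival time is $0$, by Lemma B.3(1).

Suppose $\tau=\tau_{l+1}$ exists. By Lemma B.2(1) and (B.2), a nonzero element of $G_{l+1}$ lies in
$$U_\tau+G_{<l+1}\subset\mathcal E(U_{\tau-1}+G_{<l}).$$
Lemma B.3(2) now gives $\tau_l\le\tau-1$. ∎

**Definition B.2 (Signed Constant Term).** Fix a target layer $l$, heads $h,h'$ and tokens $a\ne b$. Put $U=U_{\tau_l-1}+G_{<l}$. The gaps of layer $l$ are linearly independent modulo $U$. Choose a basis $f_1,f_2,\dots$ of $\mathcal E$ modulo $U$ that begins as follows:

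- the $n-1$ gaps of column $a$ of head $h$, with $q_1-q_2$ last;
- the $n-1$ gaps of column $b$ of head $h'$, with $q_3-q_2$ last;
- the other gaps of layer $l$.

For a finitely supported rational vector $\mu$, write $u^\mu=\exp\sum_i\mu_if_i$. By Lemma B.1, the $u^\mu$ are linearly independent over $\mathcal E(U)$. They span a ring $\mathcal R$ over $\mathcal E(U)$ whose fraction field is $\mathcal E$.

Take $\sigma\in\{\pm1\}^{2n-2}$, and set $\sigma_i=1$ for $i>2n-2$. Order the $u^\mu$ lexicographically by $(\sigma_i\mu_i)_i$. Expand each element of $\mathcal E$ as a Hahn series in decreasing $u^\mu$ over $\mathcal E(U)$, and let $\mathrm{CT}_\sigma$ be the coefficient of $u^0$. Define
$$\Lambda=\Lambda_{l,a,b}^{h,h'}=\sum_\sigma\sigma_1\cdots\sigma_{2n-2}\,\mathrm{CT}_\sigma .$$
Extend both maps coefficientwise to $\mathcal E((\mathfrak N_{L'}))$.

The map $\Lambda$ is linear over $\mathcal B:=\mathcal E(U)((\mathfrak N_{L'}))$. It vanishes on $\mathcal B$ and sends $o(1)$ to $o(1)$. The field $\mathcal B$ contains $F_{\tau_l-1}$ and the entries of $X_{l-1}$.

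Let $\mathcal O_\sigma\subset\mathcal E$ be the ring of elements whose expansion has no term above $u^0$. Then $\mathrm{CT}_\sigma$ is a ring homomorphism on $\mathcal O_\sigma$, and hence on series with coefficients in $\mathcal O_\sigma$.

**Lemma B.5 (Integrality).** Suppose every softmax of the module has at most $n$ entries. Let each of $p,p'$ be $1$ or a probability of module layer $\tau_l$. Then $\Lambda(pp')\in\mathbb Z$.

*Proof.* Regard $1$ as a softmax with one entry. By Lemma B.2(3),
$$p=\frac{\beta_ju^{\mu_j}}{\sum_i\beta_iu^{\mu_i}},$$
with at most $n$ terms, exponent vectors $\mu_i$ and positive $\beta_i\in\mathcal B$. Divide by the largest $\beta_i$, so that all are bounded and one equals $1$.

The denominator is then $\Delta+o(1)$, where $\Delta=\sum_i\mathrm{ct}(\beta_i)u^{\mu_i}>0$, and all its coefficients lie in $\mathcal R$. Define $\Delta'$ from $p'$ in the same way. By the geometric series, every coefficient of $pp'$ lies in $\mathcal R[1/\Delta,1/\Delta']$. Let $\Delta$ and $\Delta'$ have $\nu$ and $\nu'$ distinct terms $u^\mu$.

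*Case 1: $\nu+\nu'<2n$.* If $\lambda$ is the leading term of $\Delta$, then $1/\Delta$ expands as $\lambda^{-1}\sum_m(1-\Delta/\lambda)^m$. So the expansion of an element of $\mathcal R[1/\Delta,1/\Delta']$ depends on $\sigma$ only through the leading terms of $\Delta$ and $\Delta'$.

The differences of the exponents in $\Delta$ span a space of dimension at most $\nu-1$. The nonzero vectors of this space have at most $\nu-1$ different first nonzero positions. Hence the leading term of $\Delta$ depends on at most $\nu-1$ signs. Likewise, that of $\Delta'$ depends on at most $\nu'-1$ signs. At least one of the $2n-2$ signs is irrelevant, and summing over it gives $\Lambda(pp')=0$.

*Case 2: $\nu=\nu'=n$.* Now the $\mu_i$ are distinct and every $\mathrm{ct}(\beta_i)$ is nonzero. Fix $\sigma$, and let $i_0$ index the largest $u^{\mu_i}$. Put $w_i=(\beta_i/\beta_{i_0})u^{\mu_i-\mu_{i_0}}$, so that $p=w_j/\sum_iw_i$.

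Each $w_i$ is bounded, has coefficients in $\mathcal O_\sigma$, and has $\mathrm{CT}_\sigma(w_i)$ equal to $1$ for $i=i_0$ and $0$ otherwise. The element $\mathrm{ct}(\sum_iw_i)$ is a unit of $\mathcal O_\sigma$. So $1/\sum_iw_i$ also has coefficients in $\mathcal O_\sigma$, and $\mathrm{CT}_\sigma(p)\in\{0,1\}$. The same holds for $p'$, and by multiplicativity for $pp'$. ∎

**Lemma B.6 (Action on the Target).** Let $x_j$ be the columns of $X_l$. Put $y_l=X_l(e_1-e_2)$ and $y_l'=X_l(e_3-e_2)$. For $B\in k^{d\times d}$,
$$\Lambda_{l,a,b}^{h,h'}(x_a^\top Bx_b)=(V_{l,h}y_{l-1})^\top B\,(V_{l,h'}y'_{l-1}).$$
Moreover, $\Lambda_{l,a,b}^{h,h'}(x_j^\top Bx_i)=0$ whenever $\{j,i\}\ne\{a,b\}$.

*Proof.* The probabilities of target layer $l$ lie in $\mathcal O_\sigma$. The map $\mathrm{CT}_\sigma$ sends an attention column to $e_j$, where $q_j-q_2$ is its first listed gap with sign $+1$. If there is no such gap, the image is $e_2$. Hence $\Lambda$ kills a product of two probabilities unless one comes from each of the two chosen columns.

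Take the signed sum over the $n-1$ signs of the first chosen column. All terms cancel in pairs except the two whose first $n-2$ signs are $-1$. The result is $(-1)^n(e_1-e_2)$. The second chosen column gives $(-1)^n(e_3-e_2)$. Now expand $x_j=\sum_{h''}V_{l,h''}X_{l-1}S_{l,h''}e_j$ and use $\mathcal B$-linearity. ∎

### B.1 Proof of Theorem 3.1

Let $N=n+1$. The state has *static rows* and *work rows*.

**Static Rows.** These hold $I_N$ and the program rows defined below. A head whose scores read only $I_N$ realizes any fixed positive column-stochastic matrix. Since
$$I_N=2\left(\tfrac12I_N+\tfrac1{2N}\mathbf 1\mathbf 1^\top\right)-\tfrac1N\mathbf 1\mathbf 1^\top,$$
two heads per layer copy all static rows exactly.

**Work Rows.** Let $x_1,\dots,x_n$ be the columns of $X_l$. Set $x_0=0$ and $A_{L+1,h}=0$. After module layer $l+1$, for $0\le l\le L$, the work rows will hold
$$K_l^{(j)}=[X_l,\ x_j]\quad(0\le j\le n),\qquad Q_l^{(h,i)}=A_{l+1,h}x_i\mathbf 1^\top\quad(h\in[H],\ i\in[n]).$$
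These occupy at most $3Hnd$ rows. We place $K_l^{(0)}$ on top, so the final output is $X_L$. Initially the top block is $[X,0]$ and the other work rows are zero.

**Module Layer $l+1$, for $l\ge1$.** Fix a work row. By Definition 2.1, its required entry in column $m\in[N]$ has the form
$$\sum_{h,i,j,b}c_m^{h,i,j,b}\,(S_{l,h})_{ji}\,(X_{l-1})_{bj}.$$
Each coefficient is zero, an entry of some $V_{l,h}$, or an entry of some $A_{l+1,h'}V_{l,h}$. It depends only on $\Theta$ and has absolute value at most $d$.

Fix $(h,i,j,b)$, and put $\gamma_m=\frac12+c_m^{h,i,j,b}/(4nd)\in[\frac14,\frac34]$. Store $(\log\gamma_m)_m$ and $(\log(1-\gamma_m))_m$ as two program rows. Use a head with score matrix
$$(K_{l-1}^{(j)})^\top Q_{l-1}^{(h,i)}+e_j(\log\gamma)^\top+e_N(\log(1-\gamma))^\top .$$
This is $Z^\top AZ$ for a fixed $A$, because $e_j^\top$ and $e_N^\top$ are rows of $Z$.

In column $m$, tokens $j$ and $N$ have the same target score, and their two factors sum to one. So the normalizer equals that of column $i$ of $S_{l,h}$. Token $j$ receives probability $\gamma_m(S_{l,h})_{ji}$, and each other data token $j'$ receives $(S_{l,h})_{j'i}$.

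Take as value $4nd$ times row $b$ of $K_{l-1}^{(0)}$, which is zero at the spare token. Subtract a second head that is identical except that $\gamma\equiv\frac12$. In column $m$, the pair outputs
$$4nd\left(\gamma_m-\tfrac12\right)(S_{l,h})_{ji}(X_{l-1})_{bj}=c_m^{h,i,j,b}(S_{l,h})_{ji}(X_{l-1})_{bj}.$$
Summing the pairs over $(h,i,j,b)$ produces the work row.

**Module Layer 1.** The required entries are linear forms in $X$ with coefficients in $[-1,1]$. Use one pair of heads for each work row and each $(j,b)$, and omit the term $K^\top Q$. The calculation above holds with $1/n$ in place of $(S_{l,h})_{ji}$. Take $c_m$ to be $n$ times the required coefficient. Then $\gamma_m$ still lies in $[\frac14,\frac34]$.

**Size.** Each layer uses at most $3Hnd\cdot Hn^2d$ pairs of heads, and each pair uses two program rows. This gives the stated bounds. No module weight depends on $\Theta$. ∎

### B.2 Proofs of Theorem 3.2 and Corollary 3.2.1

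Suppose $\tau_1=1$, and take a nonzero $g\in G_1\cap U_1$. By Lemma B.2(2),
$$g=\mathrm{ct}(w)+\mathrm{ct}(q),$$
where $\mathrm{ct}(w)\in k$ and $q$ is a rational combination of first-layer scores. By (M1), $q$ is a polynomial of degree at most two in $X$ with coefficients in $F_{-1}$. Its quadratic coefficients do not involve $P$ and lie in $\mathbb Q[\theta]$.

The entries of $X$ are real and algebraically independent over $k$. We may therefore take constant terms of the coefficients and compare the two sides at $X_{1a}X_{2b}$. This shows that
$$\tau_1=1\quad\Longrightarrow\quad B(g)_{12}\in k_0.\tag{B.5}$$

**The Theorem.** The field $k_0$ is countable and was fixed before $\Theta$. Choose $\Theta$ algebraically independent over $k_0$. Since $B(g)_{12}$ is a nonzero linear form in $\Theta$, (B.5) gives $\tau_1\ge2$. Lemma B.4 then gives $L'\ge L+1$.

**The Corollary.** If $L'\le L$, Lemma B.4 forces $\tau_1=1$ for each of the $R$ targets. Let $A'_1,\dots,A'_{H'}$ be the first-layer score matrices of the module. The same comparison puts $B(g)_{12}$ in the rational span of the $2H'$ numbers $\mathrm{ct}((A'_h)_{12})$ and $\mathrm{ct}((A'_h)_{21})$. The $R$ targets give $R$ linearly independent elements of this span. Hence $R\le2H'$. ∎

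### B.3 Proof of Theorem 4.1

**Lower Bound.** We may assume $r\ge2$. Choose $\Theta$ algebraically independent over $k_0$. By Lemma B.4 and (B.5),
$$2\le\tau_1<\dots<\tau_L\le L+s.$$
The arrival times omit $s-1$ integers of this range, so they form at most $s$ runs of consecutive integers. Hence there are $l_0$ and $t$ with $\tau_{l_0+i}=t+i$ for $i=1,\dots,r$. Put $l_1=l_0+r-1$.

By the definition of $\tau_{l_1+1}$ and Lemma B.2(2), there are a nonzero $g\in G_{l_1+1}$, an element $g'\in G_{<l_1+1}$ and an element $w\in F_{\tau_{l_1}-1}$ with
$$g+g'=w+q+o(1).\tag{B.6}$$
Here $q$ is a rational combination of the scores of module layer $\tau_{l_1}+1$. Call a polynomial *frozen* if it has degree at most two and coefficients in $\mathbb Q[\theta]$. By (M1), $q$ is a frozen polynomial in the entries of $Z_{\tau_{l_1}}$. Take $a$, $b$ and $B=B(g)$ from (B.4).

Fix two *paths* $\pi,\pi'\in[H]^{r-1}$, indexed by the layers $l_0<l\le l_1$. First apply $\Lambda_{l_1,a,b}^{\pi_{l_1},\pi'_{l_1}}$ to (B.6). This kills $w$, and it kills $g'$ by (B.2). Then apply $\Lambda_{l,1,3}^{\pi_l,\pi_l'}$ for $l=l_1-1,\dots,l_0+1$ in turn.

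*Target side.* By Lemma B.6, the first map sends $g$ to $y_{l_1-1}^\top B'y'_{l_1-1}$, where $B'=V_{l_1,\pi_{l_1}}^\top BV_{l_1,\pi'_{l_1}}$. Of the four terms in $(x_1-x_2)^\top B'(x_3-x_2)$, only $x_1^\top B'x_3$ survives the next map. Continuing in this way, we obtain the real number
$$\xi_{\pi,\pi'}=(V_\pi y_{l_0})^\top B\,(V_{\pi'}y'_{l_0}),\qquad V_\pi:=V_{l_1,\pi_{l_1}}\cdots V_{l_0+1,\pi_{l_0+1}}.$$

*Module side.* By (M2), a frozen polynomial in $Z_{\tau_l}$ is a $\mathbb Q[\theta]$-combination of products $pp'zz'$. The factors $z,z'$ are $1$ or entries of $Z_{\tau_l-1}$, so they lie in $\mathcal B$. By Lemma B.5, the map for layer $l$ replaces $pp'$ by an integer. The result is a frozen polynomial in $Z_{\tau_l-1}$. The arrival times are consecutive, so this step repeats along the run. We obtain frozen polynomials $q_{\pi,\pi'}$ with
$$\xi_{\pi,\pi'}=q_{\pi,\pi'}(Z_t)+o(1).\tag{B.7}$$

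*Counting.* Polynomials of degree at most two in $nD$ variables form a space of dimension $\binom{nD+2}{2}\le(nD)^2$, since $nD\ge6$. Suppose $nD<H^{r-1}$. Then the $H^{2(r-1)}$ polynomials $q_{\pi,\pi'}$ satisfy a nontrivial linear relation over $\mathbb Q(\theta)$.

Divide the relation by a coefficient of largest absolute value. All coefficients are now bounded, and one equals $1$. Their constant terms $\lambda_{\pi,\pi'}$ lie in $k_0$. By (B.7),
$$\sum_{\pi,\pi'}\lambda_{\pi,\pi'}\,\xi_{\pi,\pi'}=0.$$

By Lemmas B.1 and B.3, the entries of $\Theta$ and $X$ and the free probabilities of the target are algebraically independent over $k_0$. The last equation is therefore a polynomial identity. Make the following substitutions:

- the identity substitution in layers $1,\dots,l_0$;
- $X=[e_1,0,e_2,0,\dots,0]$, so that $y_{l_0}=e_1$ and $y'_{l_0}=e_2$;
- $V_{l,h}=\mathrm{diag}(\alpha_{l,h},\alpha'_{l,h},0,\dots,0)$ for $l_0<l\le l_1$, with new variables $\alpha,\alpha'$.

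The identity becomes
$$B_{12}\sum_{\pi,\pi'}\lambda_{\pi,\pi'}\prod_{l_0<l\le l_1}\alpha_{l,\pi_l}\alpha'_{l,\pi'_l}=0.$$
The monomials in the sum are distinct, and $B_{12}$ is a nonzero linear form in the score matrices of layer $l_1+1$. So every $\lambda_{\pi,\pi'}$ is zero, a contradiction. Hence $D\ge H^{r-1}/n$.

**Upper Bound.** Split the target into $s$ blocks of at most $r$ consecutive layers. For a block with layers $l_0+1,\dots,l_1$, define lists of matrices backwards. Let $\mathcal W_{l_1}=(I)$. Let $\mathcal W_{l-1}$ consist of $I$, all $A_{l,h}$, and all $WV_{l,h}$ with $W\in\mathcal W_l$ and $h\in[H]$. Since $H\ge2$, we have $|\mathcal W_{l-1}|+3\le H(|\mathcal W_l|+3)$. Thus every list has at most $4H^r$ members.

Suppose the work rows hold $WX_{l-1}$ for all $W\in\mathcal W_{l-1}$, with $X_{l-1}$ on top. Then $H$ fixed heads produce
$$WX_l=\sum_h(WV_{l,h}X_{l-1})\,\mathrm{Softmax}\big(X_{l-1}^\top(A_{l,h}X_{l-1})\big)\qquad(W\in\mathcal W_l).$$
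It remains to compute the products $WX_{l_0}$, for $W\in\mathcal W_{l_0}$, with one extra layer per block.

The static rows hold $I_n$ and one constant row for each entry of each $W\in\mathcal W_{l_0}$, in every block. They are copied exactly as in Appendix B.1. Let $v^\top$ be a fixed linear combination of rows. The head with scores $\delta e_1v^\top$ and value row $e_1^\top$ outputs $\varphi(\delta v_m)$ in column $m$, where $\varphi(z)=e^z/(e^z+n-1)$. Since $n\ge3$, we have $\varphi''(0)\ne0$. As $\delta\to0$,
$$\frac{\varphi(\delta(x+y))-\varphi(\delta x)-\varphi(\delta y)+\varphi(0)}{\delta^2\varphi''(0)}\longrightarrow xy$$
uniformly on compact sets. So four heads multiply two rows entrywise in the limit, and one layer approximates all the products $WX_{l_0}$.

All layers are continuous, and $(X,\Theta)$ ranges over a compact set. Hence the output converges uniformly to $T_\Theta(X)$ as $\delta\to0$, while the shape stays fixed. The depth is $L+s$. The width is at most $n+4dH^r+4sd^2H^r\le n+8sd^2H^r$. ∎

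### B.4 Proof of Corollary 4.1.2

Take $n=3$, treat $E$ as the prompt, and include the readout in $\theta$. We have $D\ge2$, because outputs have rank at most $D$. Choose $\Theta$ algebraically independent over $k_0$.

The entries of $Z_0=EX$ lie in $F_0$, and the entries of the output lie in $F_L$. Lemmas B.1–B.6 use nothing else about the input format or the readout. Since $L'=L$, Lemma B.4 gives $\tau_l=l$ for all $l$. This is a run of length $L$. The argument of Appendix B.3 from (B.6) onward applies with $r=L$ and gives $3D\ge H^{L-1}$. ∎
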